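# THE CRITICAL HORIZON OF TWO APPROXIMATELY OPTIMAL RULES FOR SEQUENTIAL RESPONSE OPTIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $f(\theta,x)=r^\top(x)\theta$ is to be kept large over $N$ observations with normal errors of variance $\sigma^2$, under a prior $\mathcal N(\hat\theta^0,\sigma^2\Omega)$. Pronzato and Thierry gave a simple design rule that is within $O(\sigma^4)$ of optimal for fixed $N$, and a variant intended for large $N$. We compute the limit of the expected loss of both rules when $\sigma\to0$ and $\sigma N\to\tau$. The result covers every smooth linear model with a unique, nondegenerate interior maximum at which the value and gradient of the response are linearly independent functions of $\theta$. The limit is zero if and only if $\tau$ is at most an explicit critical value, whereas the optimal loss tends to zero for every $\tau$. As $\tau$ then grows, the loss per observation approaches $\kappa\sigma$, where $\kappa>0$ depends only on the rule and on the dimension of $x$. For scalar $x$ this small-noise rate, about $0.2107\sigma$ for the second rule, holds whenever $\sigma^{-1}\ll N\ll\sigma^{-2}$. It holds for all $N\gg\sigma^{-1}$ in two-parameter models whose prior mean response is positive. In two-parameter trigonometric regression the loss is linear in $N$ at every noise level.

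*Key words and phrases.* Adaptive control, dual control, linear bandit, optimum design, response optimisation, sequential design.

## 1. Introduction

We consider the regression model

$$y_k=f(\theta,x_k)+\epsilon_k,\qquad f(\theta,x)=r^\top(x)\theta,\qquad k=1,\dots,N, \tag{1.1}$$

with $x_k\in\mathcal X\subset\mathbb R^q$ and $\theta\in\mathbb R^p$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\theta\sim\mathcal N(\hat\theta^0,\sigma^2\Omega)$, with $\Omega$ positive definite. Each $x_{k+1}$ is chosen from the first $k$ observations, which generate the $\sigma$-field $\mathcal F_k$. A strategy is judged by its expected loss

$$L=E\sum_{k=1}^N\Big[\max_{x\in\mathcal X}f(\theta,x)-f(\theta,x_k)\Big], \tag{1.2}$$

and $L^*$ denotes the infimum of $L$ over all strategies. Since each design point serves both estimation and optimisation, this is a problem of dual control [2], also called a response surface bandit [4].

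Write $M_k=\sum_{i\le k}r(x_i)r^\top(x_i)$, $\Omega_k=(\Omega^{-1}+M_k)^{-1}$ and $\tilde\theta^k=E\{\theta|\mathcal F_k\}$. Let $x^*(\theta)$ be the maximiser of $f(\theta,\cdot)$ and $H(\theta)$ the Hessian of $\theta\mapsto f[\theta,x^*(\theta)]$. We study the rules

$$x_{k+1}=\arg\max_{x\in\mathcal X}\Big\{r^\top(x)\tilde\theta^k+\frac{\sigma^2}{2}\sum_{j=1}^{N-k-1}\frac{r^\top(x)\Omega_kH(\tilde\theta^k)\Omega_kr(x)}{\mu_j+r^\top(x)\Omega_kr(x)}\Big\}, \tag{1.3}$$

with $\mu_j=1/j$ (**rule A**) or $\mu_j=0$ (**rule B**). They are rules (3.6) and (3.9) of Pronzato and Thierry [9], with unit weights. Corollary 3.4 of [9] gives $L-L^*=O(\sigma^4)$ for rule A when $N$ is fixed, and rule B is proposed there as an approximation of rule A for large $N$. We ask how far in $N$ this near-optimality extends.

Much is known about long horizons for other strategies. Pronzato [8] proves convergence of the average response under a $D$-optimum penalty, and regret bounds for the same index are given in [6]. On the unit sphere the optimal loss has order $\sqrt N$ [10]. Thompson sampling attains this order, up to logarithms, for bounded regressors [12]. Sharp constants for a scalar dual control model appear in [5]. The penalty in (1.3) is related to the online knowledge gradient [11] and to the valuation of repeated measurements in [3]. To our knowledge, neither these works nor any other determines the loss of (1.3) when $N$ grows.

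We show that both rules break down at a horizon of order $1/\sigma$. At that horizon, simply staying at the prior guess still loses only $O(\sigma)$ in total. The cause is that the $j$th term of (1.3) values $x$ as if it were to be observed $j$ times (infinitely often for rule B), while the response forgone at $x$ is charged once. The proof rescales the design and passes to a differential inclusion, in the spirit of [7, 1].

Section 2 introduces the equation that governs the loss. Section 3 treats $\sigma N\to\tau<\infty$ in any dimension and gives the critical horizon. Longer horizons are considered in Section 4 for scalar $x$. Section 5 gives a non-asymptotic lower bound in a trigonometric model, and Section 6 lists what remains open.

## 2. A limiting equation for the loss

### 2.1. Assumptions

In Sections 2–4 the model, $\hat\theta^0$ and $\Omega$ are fixed, and we assume the following.

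**H1.** $\mathcal X$ is compact, and $r$ is continuous and nonzero on $\mathcal X$. The function $f(\hat\theta^0,\cdot)$ has a unique global maximiser $x^0$, interior to $\mathcal X$. Near $x^0$, $r$ is twice continuously differentiable, and the Hessian of $f(\hat\theta^0,\cdot)$ at $x^0$ is negative definite.

**H2.** The vector $r_0=r(x^0)$ and the $q$ columns of $\partial r/\partial x^\top$ at $x^0$ are linearly independent.

H2 holds whenever the model contains an intercept and all linear terms. By H1, $H(\theta)$ is defined in a neighbourhood of $\hat\theta^0$. If $\tilde\theta^k$ lies outside this neighbourhood, any design point may be used. Ties in (1.3) are broken arbitrarily.

The prior will enter through

$$\Omega_\infty=\Omega-\frac{\Omega r_0r_0^\top\Omega}{r_0^\top\Omega r_0},$$

which is, up to the factor $\sigma^2$, the covariance of $\theta$ given $f(\theta,x^0)$. The matrix $H(\hat\theta^0)\Omega_\infty$ has $q$ positive eigenvalues. We denote their reciprocals by $s_1\le\dots\le s_q$.

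### 2.2. The equation

For $0<t<1$ and $\zeta>0$, let $m=m(t,\zeta)$ equal $1/t+1/\zeta$ for rule A and $1/t$ for rule B. For $\ell>0$ define

$$Y(t,\ell)=\arg\max_{Y\ge0}\Big\{-Y+\int_0^{1-t}\frac{Y\,d\zeta}{\ell(\ell m+Y)}\Big\}. \tag{2.1}$$

The function in braces is strictly concave, with derivative $-1+\int_0^{1-t} m(\ell m+Y)^{-2}d\zeta$. Hence $Y(t,\ell)$ is continuous, nonincreasing in $\ell$, and at most $1/\ell$. It is positive exactly when $\ell<b(t)$, where

$$b^2(t)=\int_0^{1-t}\frac{d\zeta}{m}=\begin{cases}t(1-t)+t^2\log t&\text{for rule A},\\ t(1-t)&\text{for rule B}.\end{cases}$$

The maximum of $b$ is $0.319\ldots$ for rule A and $1/2$ for rule B. Set

$$\tau_c=\frac{s_1}{\max_t b(t)},\qquad\text{so that }\ \tau_c\simeq3.13\,s_1\ \text{(rule A)},\quad \tau_c=2s_1\ \text{(rule B)}. \tag{2.2}$$

For $0<\tau\le\infty$, consider the equation

$$W'(t)=Y[t,\ell(t)],\quad W(0)=0,\qquad \sum_{i=1}^q[\ell(t)-s_i/\tau]_+=W(t),\quad \ell(t)\ge s_1/\tau. \tag{2.3}$$

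The last two relations define $\ell(t)$ from $W(t)$. When $\tau=\infty$ they read $\ell=W/q$, and we require $W(t)>0$ for $t>0$.

**Lemma 2.1.** *Equation (2.3) has a unique continuous solution on $[0,1]$. The function $\phi(\tau)=W(1)/2$ is nondecreasing and vanishes exactly for $\tau\le\tau_c$. As $\tau\to\infty$ it tends to $\kappa_q=\phi(\infty)>0$, which depends only on $q$ and on the rule. For rule A, $\kappa_1<0.16$. For rule B,*

$$\kappa_q=\frac12\max_{0<t\le1}\ t^{-1/q}\int_0^t\zeta^{1/q-1/2}(1-\zeta)^{1/2}\,d\zeta, \tag{2.4}$$

*which increases with $q$ from $\kappa_1\simeq0.2107$ to $\pi/4$.*

*Proof.* The right-hand side of the differential equation is nonincreasing in $W$ and nondecreasing in $\tau$. This gives uniqueness and monotonicity in $\tau$. For finite $\tau$, existence follows from Peano's theorem. The solution vanishes on $[0,t]$ if and only if $b\le s_1/\tau$ on that interval, which gives $\tau_c$.

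Since $W'\le1/\ell\le q/W$, we have $W^2\le2qt$. The solutions therefore increase, as $\tau\to\infty$, to a function that is continuous at $0$ and positive for $t>0$. By dominated convergence on intervals $[\delta,1]$, it solves (2.3) for $\tau=\infty$.

For $q=1$ and $\tau=\infty$ we have $W=\ell\le\max b$, whence the bound for rule A. For rule B, $Y=[b(t)-\ell]_+/t$. While $\ell<b$, the equation $qt\ell'=b-\ell$ gives

$$\ell(t)=q^{-1}t^{-1/q}\int_0^t\zeta^{1/q-1}b(\zeta)\,d\zeta .$$

This weighted average of $b$ increases until it meets the decreasing branch of $b$, where it attains its maximum. From then on $\ell$ is constant, which proves (2.4). Finally, $(\zeta/t)^{1/q}$ increases to $1$ with $q$, and $\int_0^1\sqrt{(1-\zeta)/\zeta}\,d\zeta=\pi/2$. $\square$

## 3. Response optimisation with a horizon of order $1/\sigma$

We begin with some reductions. Linear changes of $\theta$ and affine changes of $x$ affect neither (1.2) nor (1.3). We may thus assume that $x^0=0$, that the Hessian of $f(\hat\theta^0,\cdot)$ at $0$ is $-I_q$, and that

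$$r(x)=(1,x,0)+O(|x|^2),\qquad x\in\mathcal X.$$

Here vectors are columns, and the third block has dimension $p-q-1$ and may be absent. Let $R=(0,I_q,0)^\top$. The matrix $\Gamma=R^\top\Omega_\infty R$ has eigenvalues $1/s_i$. We write $\|a\|_k^2=a^\top\Omega_ka$. The letters $c$ and $C$ denote positive constants independent of $k$, $N$ and $\sigma$.

Let $G$ be the event that $\theta$ and all the $\tilde\theta^k$ lie within $\sigma^{3/4}$ of $\hat\theta^0$. Doob's inequality with sixteenth moments gives $P(G^c)=O(\sigma^4)$, uniformly in $N$. The loss at each step is at most $C|\theta|$, so $G^c$ contributes $O(\sigma^2N)$ to $L$. We work on $G$, where all estimates below are uniform.

Put $u_k=x^*(\tilde\theta^k)$, and let $-\Theta_k$ be the Hessian of $f(\tilde\theta^k,\cdot)$ at $u_k$. The implicit function theorem gives $u_k=O(\sigma^{3/4})$ and $H(\tilde\theta^k)=J_kJ_k^\top$, with

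$$J_k=\frac{\partial r}{\partial x^\top}(u_k)\,\Theta_k^{-1/2}=[R+O(\sigma^{3/4})]\,[I_q+o(1)].$$

The gap $\Delta_k(x)=f(\tilde\theta^k,u_k)-f(\tilde\theta^k,x)$ satisfies

$$c|x-u_k|^2\le\Delta_k(x)\le C|x-u_k|^2,\qquad \Delta_k(\sqrt\sigma\,\xi)=\sigma[|\xi|^2/2+o(1)], \tag{3.1}$$

the second relation holding for bounded $\xi$. The same is true with $\theta$ in place of $\tilde\theta^k$.

The rule maximises

$$-\Delta_k(x)+\frac{\sigma^2}2\sum_{j=1}^{N-k-1}Q_k(x,\mu_j),\qquad Q_k(x,\mu)=\frac{|J_k^\top\Omega_kr(x)|^2}{\mu+\|r(x)\|_k^2}. \tag{3.2}$$

We have $0\le Q_k\le v_k$, where $v_k$ is the largest eigenvalue of $J_k^\top\Omega_kJ_k$. Comparison with $x=u_k$ gives

$$|x_{k+1}-u_k|^2\le C\min(1,\sigma^2Nv_k). \tag{3.3}$$

We shall also use the mean regressor $\bar r_k=k^{-1}\sum_{i\le k}r(x_i)$. Since $M_k\succeq k\bar r_k\bar r_k^\top$, it satisfies $\|\bar r_k\|_k^2\le1/k$.

The next lemma serves both here and in Section 4.

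**Lemma 3.1.** *Let $\sigma\to0$ and $\sigma N\to\tau\in(0,\infty]$. If $\tau=\infty$, assume that $q=1$ and that either $\sigma^2N\to0$ or $p=2$. Suppose that on $G$, for every $\delta>0$ and $\sigma$ small enough,*

$$|x_k|^2\le C\sigma\sqrt{N/k}\quad(1\le k\le N),\qquad \operatorname{trace}R^\top\Omega_kR\le\frac{C_\delta}{\sigma N}\quad(k\ge\delta N). \tag{3.4}$$

*Then $L/(\sigma N)\to\phi(\tau)$ for both rules.*

*Proof.* Put $\xi_k=x_k/\sqrt\sigma$. By (3.1) and (3.4), the loss on $G$ is

$$\sigma N\Big[\frac1{2N}\sum_k|\xi_k|^2+o(1)\Big].$$

It suffices to prove that $N^{-1}\sum_k|\xi_k|^2\to W(1)$ along every sequence of realisations in $G$. When $\tau<\infty$, (3.3) and $\Omega_k\preceq\Omega$ show that the $\xi_k$ are bounded.

*Step 1: rescaling.* Let

$$D=\operatorname{diag}[N^{-1/2},(\sigma N)^{-1/2}I_q,I_{p-q-1}],\qquad P_k=D^{-1}\Omega_kD^{-1}.$$

Either $\sigma^2N\to0$ or the third block is absent. Hence, for bounded $\xi$,

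$$\sqrt N\,D\,r(\sqrt\sigma\,\xi)=(1,\xi,0)+o(1),\qquad \sqrt{\sigma N}\,DJ_k=R+o(1). \tag{3.5}$$

The matrix $P_k$ is bounded for $k\ge\delta N$. For its third diagonal block this follows from $\Omega_k\preceq\Omega$, and for the second from (3.4). For the first, note that $\bar r_k=(1+O(\sigma),O(\sqrt\sigma),O(\sigma))$. The bound on $\|\bar r_k\|_k$ then gives $\|(1,0,0)\|_k=O(N^{-1/2})$.

Let $Z_k$ be the inverse of the upper left $(q+1)\times(q+1)$ block of $P_k$. It is a Schur complement in $P_k^{-1}=D(\Omega^{-1}+M_k)D$, so it is dominated by the upper left block of that matrix. By (3.4),

$$\operatorname{trace}Z_k\le C\big[\sqrt{k/N}+1/(\sigma N)\big]. \tag{3.6}$$

With $a=\sqrt NDr(x_{k+1})$ we have $P_{k+1}=P_k-P_kaa^\top P_k/(N+a^\top P_ka)$. Taking upper left blocks and inverting gives, for $k\ge\delta N$,

$$Z_{k+1}=Z_k+N^{-1}\big[(1,\xi_{k+1})(1,\xi_{k+1})^\top+o(1)\big]. \tag{3.7}$$

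*Step 2: passage to the limit.* Along a subsequence, $Z_{\lfloor tN\rfloor}$ converges locally uniformly on $(0,1]$ to a positive definite matrix $Z(t)$. We may also assume that the empirical measure of the points $(k/N,\xi_k)$ converges weakly to a measure $\nu_t(d\xi)\,dt$, carried by $|\xi|^2\le C/\sqrt t$. Then

$$Z(t)=\operatorname{diag}(0,\Gamma^{-1}/\tau)+\int_0^t\!\!\int(1,\xi)(1,\xi)^\top\nu_{t'}(d\xi)\,dt'. \tag{3.8}$$

For $\tau=\infty$ this follows from (3.6) and (3.7). For $\tau<\infty$, (3.5) applies to all the design points. In that case $D\Omega^{-1}D$ converges to a matrix whose Schur complement with respect to the third block is $\operatorname{diag}(0,\Gamma^{-1}/\tau)$, and (3.8) follows again.

Write

$$Z(t)=\begin{pmatrix}t&t\bar\xi^\top\\ t\bar\xi&S+t\bar\xi\bar\xi^\top\end{pmatrix},\qquad w=\xi-\bar\xi(t).$$

Then $S(0)=\Gamma^{-1}/\tau$ and, for almost every $t$,

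$$t\bar\xi'=\int w\,\nu_t(d\xi),\qquad S'=\int ww^\top\nu_t(d\xi). \tag{3.9}$$

Let $k/N\to t\in(0,1)$. By (3.1) and (3.5), the criterion (3.2) at $x=\sqrt\sigma\xi$, multiplied by $2/\sigma$, converges uniformly on bounded sets to

$$\Phi_t(\xi)=-|\xi|^2+\int_0^{1-t}\frac{|S^{-1}w|^2}{m(t,\zeta)+w^\top S^{-1}w}\,d\zeta .$$

Consequently $\nu_t$ is carried by the maximisers of $\Phi_t$ for almost every $t$.

*Step 3: the design is centred.* Suppose first that $\tau<\infty$. The integral in $\Phi_t$ is even in $w$. A maximiser thus satisfies $|\bar\xi+w|\le|\bar\xi-w|$, that is, $\bar\xi^\top w\le0$. By (3.9), $|\bar\xi|$ is nonincreasing.

Moreover $w$ is bounded, $S\succeq\Gamma^{-1}/\tau$ and $m\ge1/t$. The inequality $\Phi_t(\xi)\ge\Phi_t(0)\ge0$ therefore gives $|\xi|^2\le Ct$. Since $\bar\xi(t)$ is the mean of $\xi$ over $[0,t]$, it tends to $0$ as $t\to0$. Hence $\bar\xi\equiv0$.

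Suppose next that $\tau=\infty$, so that $q=1$. The integral is then strictly increasing in $|w|$. Comparing $\xi$ with $-\xi$ shows that a maximiser has $\xi\bar\xi\le0$. Hence $|t\bar\xi|$ is nonincreasing. It tends to $0$ as $t\to0$ by (3.8), so again $\bar\xi\equiv0$.

*Step 4: the spectrum of $S$.* Let $\ell(t)$ be the smallest eigenvalue of $S(t)$, a nondecreasing function. We have

$$\frac{|S^{-1}\xi|^2}{m+\xi^\top S^{-1}\xi}\le\frac1\ell\,\frac{\xi^\top S^{-1}\xi}{m+\xi^\top S^{-1}\xi}\le\frac{|\xi|^2}{\ell(\ell m+|\xi|^2)},$$

with equality throughout exactly when $S\xi=\ell\xi$. The maximisers of $\Phi_t$ are thus the vectors with $S\xi=\ell\xi$ and $|\xi|^2=Y(t,\ell)$. By (3.9),

$$\operatorname{trace}g[S(t)]-\operatorname{trace}g[S(0)]=\int_0^tg'[\ell(t')]\,Y[t',\ell(t')]\,dt'$$

for every polynomial $g$, and by approximation for every $g$ of class $C^1$.

Taking functions $g$ that vanish on $(-\infty,\ell(t)]$ shows that $S(t)$ and $S(0)$ have the same eigenvalues above $\ell(t)$, with multiplicities. The eigenvalues of $S(t)$ are therefore $\max[\ell(t),s_i/\tau]$. It follows that $\operatorname{trace}[S(t)-S(0)]$ solves (2.3), and so equals $W(t)$.

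Finally, $N^{-1}\sum_k|\xi_k|^2$ tends to $\int_0^1\!\int|\xi|^2\nu_t(d\xi)\,dt=W(1)$. This limit does not depend on the subsequence. $\square$

**Theorem 3.2.** *Assume H1 and H2, and let $\sigma\to0$ with $\sigma N\to\tau\in(0,\infty)$. Then $L^*\to0$, while for rules A and B*

$$L\to\tau\,\phi(\tau).$$

*In particular, $L-L^*\to0$ if and only if $\tau\le\tau_c$, with $\tau_c$ given by (2.2).*

*Proof.* Since $\Omega_k\preceq\Omega$ and $\sigma N$ is bounded, (3.3) gives (3.4). Lemmas 3.1 and 2.1 then apply. For the optimal loss, H1 gives

$$f(\theta,x)-f(\theta,0)\le-c|x|^2+C|\theta-\hat\theta^0||x|\le C|\theta-\hat\theta^0|^2 .$$

The constant design $x_k=x^0$ therefore has loss $O(\sigma^2N)$, and so $L^*=O(\sigma^2N)$. $\square$

This limits any version of Corollary 3.4 of [9] that is uniform in the noise level.

**Corollary 3.3.** *Assume H1 and H2, and fix $\sigma_0>0$. If rule A or rule B satisfies $L-L^*\le C_N\sigma^4$ for all $\sigma\le\sigma_0$, then*

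$$\liminf_{N\to\infty}\frac{C_N}{N^4}\ \ge\ \sup_{\tau>0}\frac{\phi(\tau)}{\tau^3}\ >\ 0 .$$

*Proof.* Take $\sigma=\tau/N$ in Theorem 3.2. $\square$

*Remark 3.4.* The critical horizon $\tau_c/\sigma$ depends on the model and on the prior. The loss far beyond it does not: $L/(\sigma N)$ tends to $\phi(\tau)$, which tends to $\kappa_q$ as $\tau\to\infty$. The curvature of the response, the number of parameters and $\Omega$ all disappear from this limit.

### 3.1. Example 1

Take $f(\theta,x)=\theta_0+\theta_1x+\theta_2x^2/2$ on $[-1,1]$, with $\hat\theta^0_1=0$, $\hat\theta_2^0<0$ and $\Omega=\omega I_3$. Then $s_1=|\hat\theta_2^0|/\omega$. The critical horizon is $2|\hat\theta^0_2|/(\omega\sigma)$ for rule B and about $3.13\,|\hat\theta^0_2|/(\omega\sigma)$ for rule A. A vaguer prior thus makes both rules fail earlier.

This model is simulated in [9] with $\sigma=1$, $N=100$ and an optimum response of $0.64$. The values in Table 1 there, read as averages per observation, fall short of the optimum by $0.22$ for rule A and $0.26$ for rule B. That experiment lies outside our assumptions, but its losses have the order and ranking of $\kappa_1\sigma$.

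## 4. Longer horizons with a scalar design variable

When $\sigma N\to\infty$, the prior no longer implies (3.4). We have to show that the rule collects the required information itself.

**Theorem 4.1.** *Assume H1, H2 and $q=1$. Let $\sigma\to0$ and $\sigma N\to\infty$, and suppose that one of the following holds:*

*(i) $\sigma^2N\to0$;*

*(ii) $p=2$ and $f(\hat\theta^0,x)>0$ for all $x\in\mathcal X$.*

*Then $L/(\sigma N)\to\kappa_1$ for rules A and B.*

*Proof.* We work on $G$. Put $V_k=\|R\|_k^2$, which is nonincreasing, and $\beta_k=1/\min(k,\sigma\sqrt{Nk})$. We shall prove that, for some constant $K$,

$$V_k\le K\beta_k,\qquad 1\le k\le N/2. \tag{4.1}$$

Below, $c$ and $C$ depend neither on $K$ nor on the small number $\varepsilon$ introduced in Step 2. The noise level is taken small enough once these two are fixed.

*Step 1: consequences of (4.1).* We first note that

$$\|J_k-R\|_k=o\big(\sqrt{V_k+\beta_k}\big),\qquad k\ge1. \tag{4.2}$$

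In case (i) this follows from $\Omega_k\preceq\Omega$ and $\sigma^{3/2}=o[1/(\sigma N)]$, since $\beta_k\ge1/(\sigma N)$. In case (ii) we have $R^\top\hat\theta^0=0$ and $\bar r_k^\top\hat\theta^0\ge c$. So $(R,\bar r_k)$ is a basis of $\mathbb R^2$ with bounded dual basis, and the largest eigenvalue of $\Omega_k$ is $O(V_k+1/k)$. This again gives (4.2).

By (3.3) and (4.2), the bound $V_k\le K\beta_k$ with $K\ge1$ implies

$$|x_{k+1}|^2\le CK\sigma\sqrt{N/(k+1)}. \tag{4.3}$$

For $k=0$, (4.3) follows directly from (3.3). Since $V_k$ is nonincreasing, (4.1) extends to $k\le N$ with a larger constant. It therefore implies (3.4), and the theorem will follow from Lemma 3.1.

*Step 2: a good trial point.* Fix $8\le k\le N/2$. Assume (4.1) up to $k$, and suppose that $V_k\ge\varepsilon^{-3}\beta_k$. We drop the index $k$ from $J,Q,\Delta,u,v,\bar r$ and $\|\cdot\|$, and put $n=N-k-1$. By (4.2), $v=[1+o(1)]V_k$. Define $h>0$ by $h^2=1/(\varepsilon^2kv)$. Then

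$$h^2\le2\varepsilon\min(1,\sigma\sqrt{N/k}),\qquad h^2\le4\varepsilon^4\sigma^2Nv. \tag{4.4}$$

We claim that

$$r(u\pm h)=\gamma_\pm J+a_\pm,\qquad \|a_\pm\|^2\le C/k,\qquad \gamma_+-\gamma_-\ge h. \tag{4.5}$$

In case (ii), expand $r(u\pm h)$ in the basis $(J,\bar r)$. Then $a_\pm$ is a bounded multiple of $\bar r$, and $\gamma_+-\gamma_-=2h\Theta_k^{1/2}+O(h^2)$.

In case (i), a Taylor expansion at $u$ gives

$$r(u\pm h)=\bar r+\Big[\pm h-\frac1k\sum_{i\le k}(x_i-u)\Big]\Theta_k^{1/2}J+O\Big(h^2+\frac1k\sum_{i\le k}|x_i-u|^2\Big).$$

By (4.3) and (4.4), the remainder is $O(K\sigma\sqrt{N/k})=o(k^{-1/2})$. This proves (4.5).

Let $x'$ be one of the points $u\pm h$ whose coefficient $\gamma$ satisfies $|\gamma|\ge h/2$. Because $q=1$,

$$v-Q(x,\mu)=\min_{\alpha\in\mathbb R}\big\{\|J-\alpha r(x)\|^2+\alpha^2\mu\big\}. \tag{4.6}$$

The choice $\alpha=1/\gamma$ gives

$$v-Q(x',\mu_j)\le4\varepsilon^2v\,(C+k\mu_j).$$

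For $j\ge\varepsilon n$ we have $k\mu_j\le2/\varepsilon$, so this is at most $C\varepsilon v$. For the other values of $j$ we bound $v-Q(x',\mu_j)$ by $v$. Also $\Delta(x')\le C\varepsilon\sigma^2nv$ by (3.1) and (4.4).

Since $x_{k+1}$ maximises (3.2) and $Q(x,\mu)\le Q(x,0)$, we obtain

$$v-Q(x_{k+1},0)\le\frac1n\sum_{j=1}^n[v-Q(x',\mu_j)]+\frac{2\Delta(x')}{\sigma^2n}\le C\varepsilon v. \tag{4.7}$$

*Step 3: the chosen point is informative.* Write $r=r(x_{k+1})$. There is a bounded vector $d$ with $d^\top J=0$ and $d^\top r\ge c$. In case (ii) take $d=\tilde\theta^k$. In case (i), $x_{k+1}\to0$ by (3.3), and we take the projection of $(1,0,0)$ orthogonally to $J$.

For $x=x_{k+1}$ and $\mu=0$, the minimiser in (4.6) satisfies $\alpha^2=Q(x_{k+1},0)/\|r\|^2$. The Cauchy–Schwarz inequality and (4.7) give

$$c^2\alpha^2\le[d^\top(J-\alpha r)]^2\le(d^\top\Omega_k^{-1}d)\,\|J-\alpha r\|^2\le Ck\varepsilon v .$$

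We now fix $\varepsilon$ small enough that $Q(x_{k+1},0)\ge v/2$ and that the last inequality forces $\|r\|^2\ge8/k$. By (4.2), $|R^\top\Omega_kr|\ge\frac12\sqrt{V_k}\,\|r\|$. Therefore

$$V_{k+1}=V_k-\frac{(R^\top\Omega_kr)^2}{1+\|r\|^2}\le V_k\Big(1-\frac{2}{k+8}\Big)\le V_k\Big(1-\frac1k\Big). \tag{4.8}$$

*Step 4: induction.* Take $K=\max(2\varepsilon^{-3},8V_0)$. Then (4.1) holds for $k\le8$, because $\beta_k\ge1/k$. Assume it up to some $k\ge8$, and note that $\beta_{k+1}\ge(1-1/k)\beta_k$. If $V_k<\varepsilon^{-3}\beta_k$, then $V_{k+1}\le2\varepsilon^{-3}\beta_{k+1}$. Otherwise (4.8) gives $V_{k+1}\le K\beta_{k+1}$. This proves (4.1). $\square$

*Remark 4.2.* In case (i), both rules lose at least $c/\sigma$ times as much as the constant design $x_k=x^0$, which ignores all the observations. In case (ii) there is no upper limit on $N$, so that

$$\lim_{\sigma\to0}\ \limsup_{N\to\infty}\ \Big|\frac{L}{\sigma N}-\kappa_1\Big|=0 .$$

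The loss is then linear in $N$ for every small fixed $\sigma$, although the order $\sqrt N$ is attainable up to logarithms [12].

## 5. Linear loss at any noise level

The failure is not confined to small errors. Take $r(x)=(\cos x,\sin x)^\top$ on $[-\pi,\pi]$, with $x$ regarded as an angle. Then $\max_xf(\theta,x)=|\theta|$ and $H(\theta)=(I_2-\theta\theta^\top/|\theta|^2)/|\theta|$. If $\hat\theta^0\ne0$, then almost surely no $\tilde\theta^k$ vanishes, and (1.3) is defined at every step.

**Theorem 5.1.** *In this model, let $\hat\theta^0\neq0$, $\sigma>0$ and $N\ge\max(20,\,2\operatorname{trace}\Omega^{-1})$. Then rules A and B satisfy*

$$L\ \ge\ \frac{N}{1200}\,E\min(|\theta|,\sigma)-\frac{\operatorname{trace}\Omega^{-1}}{12}\,E|\theta| .$$

*Proof.* The notation is local to this proof. Fix $N/4\le k\le N/2$, and put $n=N-k-1$ and $\rho=|\tilde\theta^k|$. Choose an orthonormal basis with first vector $\tilde\theta^k/\rho$ in which

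$$\Omega_k^{-1}=\begin{pmatrix}a&-\beta\\-\beta&B\end{pmatrix},\qquad\beta\ge0 .$$

In this basis write $r(x)=(c,s)=(\cos\psi,\sin\psi)$. Put $S=B-\beta^2/a$ and $w=s+\beta c/a$. The criterion in (1.3) is

$$F(\psi)=\rho c+\frac{\sigma^2}{2\rho}\sum_{j=1}^n\frac{w^2}{S\,[S(\mu_j+c^2/a)+w^2]},$$

and differentiation gives

$$F'(\psi)=-\rho s+\frac{\sigma^2w}{\rho}\sum_{j=1}^n\frac{c/a+\mu_j(c-\beta s/a)}{[S(\mu_j+c^2/a)+w^2]^2}. \tag{5.1}$$

We claim that, at the chosen point, $\omega=s^2+B/N$ satisfies

$$\omega\ge\min(1,\sigma/\rho)/100. \tag{5.2}$$

We may assume that $\omega\le1/100$. Comparison of $r$ with $-r$ shows that $c\ge0$, hence $c\ge0.99$. If $\beta>0$, comparison of $s$ with $-s$ shows that $s\ge0$. If $\beta=0$, we orient the basis so that $s\ge0$. In either case $w\ge s\ge0$.

Since $a+B=k+\operatorname{trace}\Omega^{-1}$, we have $N/5\le a\le N$. Thus $\beta^2/a^2\le B/a\le5B/N$, and every term of the sum in (5.1) is positive. At least $N/5$ indices satisfy $j\ge n/2$. For these, $\mu_j\le5/N$ and

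$$S(\mu_j+c^2/a)+w^2\le10B/N+2s^2+10B/N\le20\,\omega .$$

The sum in (5.1) is therefore at least $0.198/(20\omega)^2$.

If $s>0$, then $F'=0$ and $w\ge s$ show that this sum is at most $\rho^2/\sigma^2$. If $s=0$, then $F'=0$ forces $\beta=0$, and $F''(0)\le0$ gives the same bound. Hence $\omega\ge\sigma/(50\rho)$, which proves (5.2).

Let $l_{k+1}=E\{|\theta|-\rho\}+E\{\rho(1-c)\}$ be the expected loss at step $k+1$. Both terms are nonnegative. We have $\rho s^2\le2\rho(1-c)$. Applying the same inequality to each earlier design point gives

$$\rho B\le\rho\operatorname{trace}\Omega^{-1}+2\sum_{i\le k}[\rho-r^\top(x_i)\tilde\theta^k].$$

Now $E\rho\le E|\theta|$, and $E\,r^\top(x_i)\tilde\theta^k=E\,r^\top(x_i)\theta$ for $i\le k$. So $E\{\rho B\}\le\operatorname{trace}\Omega^{-1}E|\theta|+2L$.

By the conditional Jensen inequality, $E\min(|\theta|,\sigma)\le E\min(\rho,\sigma)+E\{|\theta|-\rho\}$. Multiplying (5.2) by $100\rho$ and taking expectations, we obtain

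$$E\min(|\theta|,\sigma)\le200\,l_{k+1}+\frac{200L+100\operatorname{trace}\Omega^{-1}E|\theta|}{N}.$$

There are at least $N/5$ admissible values of $k$, and the corresponding $l_{k+1}$ sum to at most $L$. Averaging over them gives the result. $\square$

## 6. Conclusions and further developments

Under H1 and H2, and on the scale $N\asymp1/\sigma$, the two simplified rules of [9] have vanishing excess loss exactly up to the horizon $\tau_c/\sigma$. Beyond it they lose a positive multiple of $\sigma$ per observation. This multiple tends to a constant that depends only on the rule and on $q$. The fixed-horizon error bound $O(\sigma^4)$ gives no warning of this, and its constant must grow at least like $N^4$ if it is to be uniform in $\sigma$. Our results do not concern rule (3.3) of [9], which values one observation at a time.

Two ranges remain open. For $q>1$ we obtain $\kappa_q$ only as an iterated limit, first $\sigma\to0$ and then $\tau\to\infty$. A joint limit would require control of the centre of the design over many time scales. For $p>q+1$ we do not cover horizons of order $\sigma^{-2}$ or more, which include the quadratic model with $\sigma$ fixed and $N\to\infty$. There the prior no longer makes the second-order terms of $r$ negligible, and we do not know whether the rate $\kappa_q\sigma$ persists.
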